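\documentclass[DIV=13]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\DontPrintSemicolon
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\fl}{fl}
\newcommand*{\trans}{^{\top}}
\newcommand*{\wh}{\widehat}
\newcommand*{\wt}{\widetilde}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\Prob}{\mathbb{P}}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\ul}{u_\ell}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\ks}{\kappa_{\mathrm{s}}}
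\newcommand*{\Qp}{Q_{\mathrm{p}}}
\newcommand*{\Rp}{R_{\mathrm{p}}}

\title{When is the square-root loss of\\Gram matrix preconditioning unavoidable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A CholeskyQR preconditioner built from a Gram matrix with unit roundoff $\ul$ is
known to reduce the condition number by a factor of order $\sqrt{\ul}$ per pass.
We show that the best possible reduction of the column-scaled condition number
is governed by a scalar recurrence on the singular values. The factor per pass
lies between $\ul$ and $\sqrt{\ul}$, and it is $\sqrt{\ul}$ only when a singular
value sits at the current noise floor. A backward stable iteration that only
rotates the columns attains the recurrence on every matrix that has full
numerical rank in working precision. Conversely, on a small random perturbation
of any given matrix, no adaptive randomized algorithm does better if it sees the
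matrix only through a bounded number of correctly rounded inner products per
pass. For sufficiently small $\ul$, the two bounds agree up to constants that
depend on the dimensions, the numbers of passes and inner products, and the
failure probability, but not on $\ul$ or the singular values. In particular, a
matrix with $p\ge2$ distinct singular values pays the square root at most $p-2$
times.
\end{abstract}

\section{Gram matrices and the square-root loss}
\label{sec:intro}

Throughout, $X\in\R^{m\times n}$ has $m\ge n\ge2$ and singular values
$\sigma_1\ge\dots\ge\sigma_n>0$. CholeskyQR orthogonalizes $X$ through
\begin{equation*}
G=X\trans X,\qquad R\trans R=G,\qquad Q=XR^{-1}.
\end{equation*}
Only the formation of $G$ combines information from different rows. We call the
formation of one Gram matrix a \emph{pass}; on a parallel machine, each pass
costs one global reduction.

Let $u$ be the unit roundoff of the working precision. Two applications of
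CholeskyQR give a numerically orthonormal basis whenever~\cite{ynyf15}
\begin{equation}
\label{eq:cqr2}
8\kappa_2(X)\sqrt{(mn+n(n+1))u}\le1.
\end{equation}
A matrix that violates~\eqref{eq:cqr2} is first replaced by a preconditioned
matrix $\Qp=X\Rp^{-1}$, and $\Rp$ can itself be obtained from a Gram matrix. The
SVQB method of Stathopoulos and Wu~\cite{stwu02} uses an eigendecomposition of
the diagonally scaled Gram matrix, with the small eigenvalues raised to a
threshold. Fukaya et al.~\cite{fkny20} use the Cholesky factor of $G+sI_n$. On
very ill-conditioned matrices, both gain a factor of order $\sqrt u$ per pass.
Pivoted and blocked relatives of these methods are developed
in~\cite{fny24,wgx26}.

Liu and Fasi~\cite{lifa26} form the Gram matrix with a larger unit roundoff
$\ul\ge u$ and repeat the preconditioning step as often as needed. Their method
mpSCQR shifts the computed Gram matrix, and their method mpEVDQR applies a
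correction function $f$ to its eigenvalues. Apart from dimensional factors, they
prove for the shift, and observe for $f(x)=\abs{x}$, that one pass reduces a
large condition number by a factor $O(\sqrt{\ul})$. In their experiments,
preconditioners based on a low-precision LU factorization, Householder
QR factorization~\cite{kms23}, or sketch~\cite{gci26} achieve $O(\ul)$ instead.
They attribute this \emph{square-root loss} to the explicit formation of the
Gram matrix.

The freedom to iterate and to choose $f$ suggests a question. \emph{If $k$
low-precision Gram matrices may be used in any way at all, how well can a given
matrix be preconditioned?}

To state it properly, let $D(Y)$ be the diagonal matrix of the column norms of
$Y$, and let
\begin{equation*}
\ks(Y)=\kappa_2\bigl(YD(Y)^{-1}\bigr)
\end{equation*}
be the scaled condition number. This is the quantity that matters for
CholeskyQR. In binary arithmetic without underflow or overflow, multiplying
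columns by powers of two does not change the computed $Q$, so $\kappa_2(X)$ may
be replaced by $2\ks(X)$ in~\eqref{eq:cqr2}.

The answer depends on all the singular values. For $0<\eps\le1$, define
\begin{equation}
\label{eq:Phi}
\Phi_\eps(t)=\max\left\{\eps t,\;
\max_{1\le i\le n}\min\left\{\sigma_i,\frac{\eps t^2}{\sigma_i}\right\}\right\},
\qquad
\tau_0(\eps)=\sigma_1,\qquad
\tau_{j+1}(\eps)=\Phi_\eps\bigl(\tau_j(\eps)\bigr).
\end{equation}
We show that, for fixed dimensions and fixed $k$, the best scaled condition
number after $k$ passes is of order
\begin{equation}
\label{eq:K}
K_k(X)=\max\left\{1,\frac{\tau_k(\ul)}{\sigma_n}\right\}.
\end{equation}
The upper bound is attained by a method that is essentially mpEVDQR with
$f\equiv1$. It holds in floating-point arithmetic if $\ul$ and $u\kappa_2(X)$
are small in terms of the dimensions and $k$. The lower bound applies to
adaptive randomized algorithms that access the matrix only through a fixed
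number of rounded inner products per pass. It holds with high probability for a
small random perturbation of any prescribed matrix.

The fact that spectral gaps help Gram-based computations is not new.
Jia~\cite{jia06} shows that small singular values that are well separated from
the large ones can be recovered accurately from $X\trans X$ and a second,
projected Gram matrix. A recursive refinement of small singular values is also
used in tensor network computations~\cite{stwh13}. On the side of lower bounds,
Kacham and Woodruff~\cite{kawo23} bound the number of adaptive rounds needed to
recover a low-rank matrix from few noisy linear measurements. In our setting a
single pass may measure the whole Gram matrix, and the only obstacle is relative
rounding. To our knowledge, neither the recurrence~\eqref{eq:Phi} nor a matching
lower bound for each spectrum has appeared before.

Section~\ref{sec:results} presents the algorithm and the two bounds, and
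Section~\ref{sec:examples} evaluates them on several families of matrices. The
proofs are collected in Appendices~\ref{app:upper}--\ref{app:rec}.

\section{An optimal use of low-precision Gram matrices}
\label{sec:results}

We call $\theta=\sqrt\eps\,t$ the \emph{noise floor} associated with $t$. In
terms of it,
\begin{equation}
\label{eq:gap}
\Phi_\eps(t)=\max\left\{\eps t,\frac{\sqrt\eps\,t}{g(\theta)}\right\},
\qquad
g(\theta)=\min_{i}\max\left\{\frac{\sigma_i}{\theta},\frac{\theta}{\sigma_i}\right\}\ge1.
\end{equation}
Hence
\begin{equation}
\label{eq:range}
\eps t\le\Phi_\eps(t)\le\sqrt\eps\,t,
\end{equation}
and for $\eps<1$ the upper bound is attained exactly when $\theta$ is a singular
value.

The following informal picture explains the formula. Suppose that the columns
that remain to be orthogonalized have norm about $t$. Their inner products then
carry errors of size $\eps t^2=\theta^2$. A singular direction with
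$\sigma_i<\theta$ is invisible and stays in these columns with its full size
$\sigma_i$. A direction with $\sigma_i>\theta$ is split off with an angular
error $\theta^2/\sigma_i^2$, which leaves behind a component of size
$\theta^2/\sigma_i$. Directions that were split off earlier leave $\eps t$. The
largest of these remainders is the next value of $t$.

\subsection{Mixed-precision rotation QR (mpROTQR)}

The usual preconditioners rescale the singular values in every pass, and this
can destroy the gaps that~\eqref{eq:gap} exploits. Algorithm~\ref{alg:rot}
applies only orthogonal transformations. It leaves the singular values
unchanged and improves $\ks$ alone. It needs no information about the spectrum,
and for $m\gg n$ a pass costs the same as a step of mpEVDQR. As in that method,
$\Rp$ is not triangular.

\begin{algorithm}[t]
\caption{Mixed-precision rotation QR (mpROTQR)}
\label{alg:rot}
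\KwIn{$X\in\R^{m\times n}$; number of passes $k$; relative shift $s>0$; unit
roundoffs $u\le\ul$.}
\KwOut{Orthogonal preconditioner $\Rp$; preconditioned matrix $\Qp=X\Rp^{-1}$.}
Set $Y\gets X$ and $V\gets I_n$.\;
\For{$j=1,\dots,k$}{
  Form $G\gets Y\trans Y$ in precision $\ul$.\;
  Factorize $R\trans R=G+s\diag(G)$ by Cholesky in precision $u$.\;
  Compute the matrix $W$ of right singular vectors of $R$ in precision $u$.\;
  Update $Y\gets YW$ and $V\gets VW$ in precision $u$.\;
}
Return $\Qp\gets Y$ and $\Rp\gets V\trans$.\;
\end{algorithm}

A standard eigensolver applied to $G$ would commit errors of size $u\sigma_1^2$,
which may exceed the entries of interest. We therefore obtain the eigenvectors
from an SVD of the Cholesky factor, a device familiar
from~\cite{deve92,cms26}.

We denote computed quantities by hats and exclude underflow and overflow. We
assume that the computed Gram matrix is symmetric and that the products satisfy
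the standard bounds
\begin{equation}
\label{eq:model}
\abs{\wh G-Y\trans Y}\le(m+3)\ul\abs{Y}\trans\abs{Y},
\qquad
\abs{\fl(Y\wh W)-Y\wh W}\le nu\abs{Y}\abs{\wh W},
\end{equation}
and similarly for $V\wh W$; see~\cite{jeru13} and~\cite[App.~B]{lifa26}. The
first bound includes the conversion of $Y$ to low precision. The SVD need only
be normwise backward stable. That is, for some $\mu\ge n^2$ depending only on
$n$, there is an orthogonal matrix $W$ of right singular vectors of
$\wh R+\Delta R$ with
\begin{equation}
\label{eq:svd}
\norm{\wh W-W}_2\le\mu u,\qquad \norm{\Delta R}_2\le\mu u\norm{\wh R}_2.
\end{equation}
The case $u=0$, which we call exact working arithmetic, is allowed.

\begin{theorem}[Condition number reduction of mpROTQR]
\label{thm:upper}
Let $\gamma=(m+3)n\ul$, $s=3\gamma$, $\eps_+=1000\gamma$, and $k\ge1$. Assume
that
\begin{equation}
\label{eq:assump}
\eps_+\le1,\qquad 200k\mu u\,\kappa_2(X)\le1.
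\end{equation}
Then all Cholesky factorizations in Algorithm~\ref{alg:rot} run to completion,
and
\begin{align}
\ks(\wh Q_{\mathrm p})&\le\sqrt n\left(2+4\,\frac{\tau_k(\eps_+)}{\sigma_n}\right),
\label{eq:upper}\\
\norm{X-\wh Q_{\mathrm p}\wh R_{\mathrm p}}_2&\le7k\mu u\norm{X}_2.
\label{eq:backward}
\end{align}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

By~\eqref{eq:range}, the ratio $\tau_k(\eps_+)/\sigma_n$ lies between
$\eps_+^k\kappa_2(X)$ and $\eps_+^{k/2}\kappa_2(X)$. The known rate
$O(\sqrt{\ul})$ is therefore the worst case of~\eqref{eq:upper}.

\subsection{A lower bound for all Gram algorithms}

Let $\fl_\ell$ denote rounding to nearest in a binary format with unit roundoff
$\ul\le1/2$ and unbounded exponent range. A \emph{Gram algorithm with $k$ passes
and width $N$} works as follows. In each pass it selects $N$ pairs $(B,c)$, with
$B\in\R^{n\times n}$ symmetric and $c\in\R$, and it receives the numbers
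\begin{equation}
\label{eq:oracle}
\fl_\ell\bigl(\trace(BX\trans X)-c\bigr).
\end{equation}
After the last pass it returns a nonsingular matrix $M$, which plays the role of
$\Rp^{-1}$. The pairs and the output are arbitrary measurable functions of the
answers from all earlier passes and of a random seed independent of $X$. There
is no restriction on the cost or precision of evaluating these functions.

The choice $B=(yz\trans+zy\trans)/2$ and $c=0$ gives the correctly rounded inner
product of $Xy$ and $Xz$. Width $n(n+1)/2$ thus suffices for the Gram matrix of
any preconditioned matrix $XM'$ with $M'\in\R^{n\times n}$. The offset $c$ even
allows the algorithm to request a correctly rounded residual
$\Qp\trans\Qp-I_n$.

With correctly rounded inner products and exact working arithmetic, the class
contains mpSCQR with any shifts, mpEVDQR with any correction functions, SVQB,
block Gram--Schmidt methods built from inner products, and mpROTQR. This
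behavior of the arithmetic is consistent with~\eqref{eq:model}. A lower bound
for the class therefore limits every guarantee that can be derived for such
methods from the standard error bounds.

No lower bound can hold for a single fixed matrix, because an algorithm could
have a perfect preconditioner for that matrix built in. As in smoothed
analysis~\cite{spte04}, we perturb the matrix slightly, and we allow the
algorithm to know the unperturbed one.

\begin{theorem}[Limit on the condition number reduction]
\label{thm:lower}
There is an absolute constant $c_0\in(0,1/2]$ with the following property. Let
$X_0\in\R^{m\times n}$ have singular values $\sigma_1\ge\dots\ge\sigma_n>0$, and
define $\tau_k$ from them by~\eqref{eq:Phi}. Let $k,N\ge1$, $0<\delta<1$, and
$0<\eta\le\delta/(4n)$. Set
\begin{equation}
\label{eq:epsminus}
X=X_0(I_n+\eta Z),\qquad
\eps_-=\frac{c_0\,\eta}{n^{3/2}}\left(\frac{\delta}{kN}\right)^{7/2}\ul,
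\end{equation}
where $Z\in\R^{n\times n}$ has independent standard normal entries. Let $M$ be
the output on $X$ of any Gram algorithm with $k$ passes and width $N$, possibly
depending on $X_0$. Then, with probability at least $1-\delta$, we have
$\sigma_i/2\le\sigma_i(X)\le3\sigma_i/2$ for all $i$, and
\begin{equation}
\label{eq:lower}
\kappa_2(XMD)\ge\frac{\delta\eta}{6n^{3/2}}\cdot\frac{\tau_k(\eps_-)}{\sigma_n}
\end{equation}
for every nonsingular diagonal matrix $D$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The two theorems involve the same recurrence, with $\ul$ multiplied or divided
by a polynomial factor. Together they identify~\eqref{eq:K} as the optimal
order.

\begin{corollary}[Optimality near every matrix]
\label{cor:optimal}
Fix $m$, $n$, $k$, $N$, and $\delta$, and let $\eta=\delta/(4n)$. There is a
constant $C$, depending only on these parameters, such that the following holds
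whenever $\eps_+\le1$. Let $X_0$, $X$, and $M$ be as in
Theorem~\ref{thm:lower}, and let $\wh Q_{\mathrm p}$ be computed from $X$ by $k$
passes of mpROTQR with $s=3\gamma$ and exact working arithmetic. Then, with
probability at least $1-\delta$,
\begin{equation*}
C^{-1}\ks(\wh Q_{\mathrm p})\le K_k(X_0)\le C\,\ks(XM).
\end{equation*}
\end{corollary}

\begin{proof}
See Appendix~\ref{app:rec}.
\end{proof}

\begin{remark}
The upper bound uses only the error bound~\eqref{eq:model}, whereas the lower
bound grants correct rounding of every entry. Accumulating inner products more
accurately thus cannot improve the order in $\ul$, as long as the results are
delivered in low precision. Theorem~\ref{thm:lower} does not apply to methods
that use the rows or entries of $X$ in other ways, such as LU factorization,
Householder QR, sketching, or splitting the entries into several low-precision
words.
\end{remark}

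\begin{remark}
These results determine the dependence on $\ul$ and on the singular values. We
have not optimized the other factors. For binary32 and the matrix sizes tested
in~\cite{lifa26}, the first condition in~\eqref{eq:assump} fails, as does the
corresponding condition for mpSCQR in that paper, and~\eqref{eq:lower} is too
weak to be informative.
\end{remark}

\section{Examples and comparisons}
\label{sec:examples}

The recurrence is easiest to evaluate on a logarithmic scale. For $0<\eps<1$,
write $\sigma_i=\sigma_1\eps^{a_i}$ and $\tau_j(\eps)=\sigma_1\eps^{\omega_j}$.
Then~\eqref{eq:gap} becomes
\begin{equation}
\label{eq:log}
\omega_0=0,\qquad
\omega_{j+1}=\omega_j+\tfrac12+
\min\Bigl\{\tfrac12,\;\min_i\bigl|\omega_j+\tfrac12-a_i\bigr|\Bigr\}.
\end{equation}

\subsection{Effect of the number of distinct singular values}

Each singular value can slow down only one pass. This gives an exact worst case.

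\begin{proposition}[Worst-case spectrum]
\label{prop:worst}
Let $0<\eps<1$, $\kappa\ge1$, and $2\le p\le n$. Among all spectra with
$\sigma_1/\sigma_n=\kappa$ and at most $p$ distinct values, the maximum of
$\max\{1,\tau_k(\eps)/\sigma_n\}$ is
\begin{equation}
\label{eq:worst}
\max\bigl\{1,\;\kappa\,\eps^{\,k-\min\{k,\,p-2\}/2}\bigr\}.
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:rec}.
\end{proof}

Take $p=n$. If $k\le n-2$, then Theorem~\ref{thm:lower} and~\eqref{eq:worst}
show that no Gram algorithm improves on the order $\ul^{k/2}$ for all inputs.
In this worst-case sense, the square-root loss observed in~\cite{lifa26} is
unavoidable. For $p=2$ there is no loss at all, and Gram matrices achieve the
factor $O(\ul)$ per pass that is observed there only for methods that avoid
forming $X\trans X$.

Exact multiplicities are not needed. Suppose that the singular values lie in
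$[\sigma_n,w\sigma_n]\cup[\sigma_1/w,\sigma_1]$, where $1\le w\le\eps^{-1/2}$.
Then $\tau_1\le w\max\{\eps\sigma_1,\sigma_n\}$. For $j\ge1$ we have
$\tau_j\le\sigma_1/w$ by~\eqref{eq:range}, and hence
$\tau_{j+1}\le\max\{\eps\tau_j,w\sigma_n\}$. It follows that
\begin{equation*}
\tau_k(\eps)/\sigma_n\le w\max\{1,\eps^k\kappa_2(X)\}.
\end{equation*}

\subsection{Effect of the spacing}

Table~\ref{tab:rates} lists solutions of~\eqref{eq:log}. A denser spectrum need
not be harder. With ratio $\ul^{1/2}$ the noise floor hits a singular value in
every pass, while with ratio $\ul^{1/3}$ it always falls between two of them.

\begin{table}[t]
\centering
\caption{Values of $r$ for which $K_k(X)=\max\{1,\kappa_2(X)\,\ul^{rk}\}$.}
\label{tab:rates}
\begin{tabular}{ll}
\toprule
Singular values & $r$\\
\midrule
two distinct values & $1$\\
$\sigma_{i+1}/\sigma_i=\ul^{h}$ with $1/2\le h\le1$ & $h$\\
$\sigma_{i+1}/\sigma_i=\ul^{1/3}$ & $2/3$\\
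$\sigma_{i+1}/\sigma_i=\ul^{1/4}$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

All test matrices in~\cite{lifa26} have
$\sigma_i=\kappa^{-(i-1)/(n-1)}$. For them,
$g(\theta)\le\kappa^{1/(2n-2)}$ throughout $[\sigma_n,\sigma_1]$, which is less
than $1.2$ when $n=100$ and $\kappa=10^{15}$. The recurrence then differs from
the pure square-root rate by less than a factor $1.2$ per pass. These matrices
are close to the worst case, which is consistent with the rates reported there.

\subsection{Comparison with shiftedCholeskyQR}

One may ask whether the gain comes only from measuring $\ks$ instead of
$\kappa_2$. The following example shows that it does not. For $k\ge2$, let
\begin{equation*}
X=\begin{bmatrix}1&1&1\\0&\alpha&\alpha\\0&0&\beta\end{bmatrix},
\qquad \alpha=(\ul/3)^{k/2},\qquad \beta=(\ul/3)^{k-1/2}.
\end{equation*}
Here $\kappa_2(X)=O(1/\beta)$. By Theorem~\ref{thm:upper} and
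Proposition~\ref{prop:worst} with $p=3$, $k$ passes of mpROTQR with exact
working arithmetic give $\ks(\wh Q_{\mathrm p})=O(1)$ as $\ul\to0$.

Now apply $k$ steps of shiftedCholeskyQR without any rounding errors. Let the
shift for the iterate $Q_j=XR_j^{-1}$ be any
$s_j\in[\ul\norm{Q_j}_2^2,\norm{Q_j}_2^2]$, a range that includes the shifts
analyzed in~\cite{lifa26}. Since $R_0=I_3$ and
$R_{j+1}\trans R_{j+1}=X\trans X+s_jR_j\trans R_j$, the matrix $R_j\trans R_j$
is a multiple of $X\trans X+\lambda_jI_3$ for $j\ge1$, where
\begin{equation*}
\lambda_1=s_0,\qquad
\lambda_{j+1}=\frac{b_j}{1+b_j}\lambda_j,\qquad
b_j=\frac{s_j}{\norm{Q_j}_2^2}\cdot\frac{\sigma_1^2}{\sigma_1^2+\lambda_j}\ge\frac{\ul}{2}.
\end{equation*}
Thus $\lambda:=\lambda_k\ge(\ul/3)^k=\alpha^2$. The last column of $Q_k$ is
proportional to $Xy$, where $y$ minimizes $\norm{Xy}_2^2+\lambda\norm{y}_2^2$
subject to $y_3=1$. Eliminating $y_1$ gives
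\begin{equation*}
1+y_2=\frac{\lambda}{\lambda+\alpha^2+\lambda/(1+\lambda)}\ge\frac13.
\end{equation*}
The second entry of $Xy$ is therefore at least $\alpha/3$, and the third is
$\beta$. The last row of the upper triangular matrix $Q_kD(Q_k)^{-1}$ has norm at
most $3\beta/\alpha$, so that
\begin{equation*}
\ks(Q_k)\ge\tfrac13\,(3/\ul)^{(k-1)/2}.
\end{equation*}

\section{Conclusions and future work}

For fixed dimensions and a fixed number of passes, we have determined the order
of the scaled condition number that low-precision Gram matrices can deliver
near any given matrix. The square root is caused by singular values near the
noise floor, and each of them causes it at most once. Among Gram algorithms, the
optimal order is reached by rotating the columns and postponing all rescaling.
Memory of earlier passes, randomization, and correctly rounded inner products
bring no further gain in order.

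Our results are theoretical, and we report no timings. Experiments on matrices
with spectral gaps would show how much of the gain survives at practical sizes.
It would also be useful to find the true dependence on $n$, and a variant with a
triangular preconditioner that obeys the same recurrence with polynomial
constants.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

We track an inequality that compares an iterate with the diagonal matrix of its
column norms. The first lemma shows how one exact rotation produces such an
inequality. Its central step is a weighted form of the Sylvester equation
argument of Davis and Kahan~\cite{daka70}. The symbol $\preceq$ denotes the
Loewner order.

\begin{lemma}[One rotation]
\label{lem:rotation}
Let $Y$ have full column rank, and let $G=Y\trans Y$, $0<\eps\le1$, and $t>0$.
Let $F$ be symmetric with
\begin{equation}
\label{eq:F}
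-\frac\eps8(G+t^2I_n)\preceq F\preceq\frac\eps8(G+t^2I_n),
\end{equation}
and let $W$ be an orthogonal matrix that diagonalizes $G+F$. Then
\begin{equation}
\label{eq:rotation}
\norm{D(YW)x}_2\le1.5\norm{YWx}_2+3\Phi_\eps^Y(t)\norm{x}_2
\qquad\text{for all }x\in\R^n,
\end{equation}
where $\Phi^Y_\eps$ is~\eqref{eq:Phi} formed with the singular values of $Y$.
\end{lemma}

\begin{proof}
Write $\theta=\sqrt\eps\,t$ and $\phi=\Phi^Y_\eps(t)$. By~\eqref{eq:F},
\begin{equation}
\label{eq:sandwich}
\tfrac78G-\tfrac18\theta^2I_n\preceq G+F\preceq\tfrac98G+\tfrac18\theta^2I_n.
\end{equation}
After permuting columns, partition $W=[W_1\;W_2]$ so that
$(G+F)W_i=W_i\Lambda_i$, where $\Lambda_1$ contains the eigenvalues larger than
$\theta^2/2$ and $\Lambda_2$ the others. Either block may be empty. Let
$Y_i=YW_i$.

Since $\theta^2I/8\preceq\Lambda_1/4$, compressing~\eqref{eq:sandwich} to $W_1$
gives
\begin{equation*}
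Y_1\trans Y_1\preceq\tfrac{10}{7}\Lambda_1,\qquad
\Lambda_1\preceq\tfrac32Y_1\trans Y_1.
\end{equation*}
Taking the diagonal of the first inequality and then using the second yields
$D(Y_1)^2\preceq\frac{15}{7}Y_1\trans Y_1$. Hence
\begin{equation}
\label{eq:large}
\norm{D(Y_1)x_1}_2\le1.5\norm{Y_1x_1}_2\qquad\text{for all }x_1.
\end{equation}

For the second block, \eqref{eq:sandwich} gives $\norm{\Lambda_2}_2\le\theta^2/2$
and the preliminary estimate $\norm{Y_2}_2^2\le\frac57\theta^2\le t^2$. With
$S=(G+t^2I_n)^{1/2}$, we therefore have
\begin{equation*}
\norm{SW_2}_2\le\sqrt2\,t,\qquad \norm{S^{-1}FS^{-1}}_2\le\eps/8.
\end{equation*}
Let $P$ be the spectral projector of $G$ for the eigenvalues larger than
$\theta^2$, and put $T=G^{1/2}PW_2$. Suppose that $P\ne0$, and let $\sigma_+$ be
the smallest singular value of $Y$ that exceeds $\theta$. Multiplying
$GW_2=W_2\Lambda_2-FW_2$ by $G^{-1/2}P$ gives
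\begin{equation*}
T=(G^{-1}P)\,T\Lambda_2-(G^{-1/2}PS)(S^{-1}FS^{-1})(SW_2).
\end{equation*}
The first term has norm at most $\norm{T}_2/2$, and
$\norm{G^{-1/2}PS}_2\le\sqrt2\max\{1,t/\sigma_+\}$. Consequently,
\begin{equation*}
\norm{T}_2\le\tfrac12\max\{\eps t,\;\eps t^2/\sigma_+\}\le\phi/2,
\end{equation*}
where the last step uses $\eps t^2/\sigma_+<\sigma_+$. The bound
$\norm{T}_2\le\phi/2$ is trivial if $P=0$.

Every singular value $\sigma\le\theta$ of $Y$ satisfies
$\sigma=\min\{\sigma,\eps t^2/\sigma\}\le\phi$, so
$\norm{G^{1/2}(I_n-P)W_2}_2\le\phi$. Since $P$ and $I_n-P$ have orthogonal
ranges,
\begin{equation}
\label{eq:small}
\norm{Y_2}_2=\norm{G^{1/2}W_2}_2\le\sqrt{5/4}\,\phi\le1.2\phi.
\end{equation}

Finally, partition $x$ conformally. From~\eqref{eq:large},
$Y_1x_1=YWx-Y_2x_2$, and $\norm{D(Y_2)}_2\le\norm{Y_2}_2$, we get
\begin{equation*}
\norm{D(YW)x}_2\le1.5\norm{Y_1x_1}_2+\norm{Y_2}_2\norm{x}_2
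\le1.5\norm{YWx}_2+2.5\norm{Y_2}_2\norm{x}_2.
\end{equation*}
Inserting~\eqref{eq:small} proves~\eqref{eq:rotation}.
\end{proof}

For the Cholesky step we use two results of Demmel, in the form given
in~\cite[Thms.~10.5 and~10.7]{high02}. Let $A$ be symmetric positive definite,
and let $\xi=(n+1)u/(1-2(n+1)u)$. If the smallest eigenvalue of
$\diag(A)^{-1/2}A\diag(A)^{-1/2}$ exceeds $n\xi$, then the factorization runs to
completion, $\wh R$ is nonsingular, and
\begin{equation}
\label{eq:demmel}
\abs{(\wh R\trans\wh R-A)_{il}}\le\xi\sqrt{A_{ii}A_{ll}}
\qquad\text{for all }i,l.
\end{equation}

\begin{lemma}[The computed triangular factor]
\label{lem:chol}
Let $\gamma\le10^{-3}$ and $s=3\gamma$. If the iterate $Y$ has full column rank,
then the Cholesky factorization in Algorithm~\ref{alg:rot} returns a nonsingular
$\wh R$ with
\begin{equation*}
\wh R\trans\wh R=Y\trans Y+F,\qquad 0\preceq F\preceq6\gamma D(Y)^2.
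\end{equation*}
\end{lemma}

\begin{proof}
Let $D=D(Y)$. By~\eqref{eq:model} and the Cauchy--Schwarz inequality, every entry
of $D^{-1}(\wh G-Y\trans Y)D^{-1}$ is at most $(m+3)\ul$ in modulus. Thus
\begin{equation}
\label{eq:gram}
\norm{D^{-1}(\wh G-Y\trans Y)D^{-1}}_2\le\gamma.
\end{equation}
Let $A$ be the computed shifted matrix. Its diagonal entries are
$(1+s)\wh G_{ii}$ up to a relative error $2u+u^2$, which is at most $\gamma/4$
because $\gamma\ge10u$. Therefore
\begin{equation*}
D^{-1}AD^{-1}=D^{-1}Y\trans YD^{-1}+3\gamma I_n+E,\qquad
\norm{E}_2\le\gamma+3\gamma^2+\tfrac14(1+3\gamma)(1+\gamma)\gamma\le1.3\gamma.
\end{equation*}
This matrix has smallest eigenvalue at least $1.7\gamma$ and diagonal entries at
most $1.005$. After scaling to unit diagonal, its smallest eigenvalue is at
least $1.6\gamma$. On the other hand, $2(n+1)u\le n(n+1)u\le\gamma$ gives
$n\xi\le1.01\gamma$. The factorization therefore succeeds,
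and~\eqref{eq:demmel} gives
$\norm{D^{-1}(\wh R\trans\wh R-A)D^{-1}}_2\le1.1\gamma$. All eigenvalues of
$D^{-1}FD^{-1}$ thus lie within $2.4\gamma$ of $3\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\eps=\eps_+$, $\tau_j=\tau_j(\eps_+)$, and $\zeta=\mu u\sigma_1$.
By~\eqref{eq:assump},
\begin{equation}
\label{eq:zeta}
\zeta\le\frac{\sigma_n}{200k}.
\end{equation}
Let $Y_j$ now denote the computed iterate after $j$ passes, and let $O_j$ be the
product of the first $j$ exactly orthogonal matrices $W$ from~\eqref{eq:svd}. We
prove by induction that, for $0\le j\le k$,
\begin{align}
\norm{Y_j-XO_j}_2&\le3j\zeta,\label{eq:ind1}\\
\norm{D(Y_j)x}_2&\le2\norm{Y_jx}_2+3.2\tau_j\norm{x}_2
\qquad\text{for all }x.\label{eq:ind2}
\end{align}
Both hold for $j=0$, since $\norm{D(X)}_2\le\sigma_1=\tau_0$.

Assume that they hold for some $j<k$. By~\eqref{eq:zeta} and~\eqref{eq:ind1},
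the singular values of $Y_j$ differ from those of $X$ by at most
$0.015\sigma_n$. Lemma~\ref{lem:chol} therefore applies, and it gives
$\norm{\wh R}_2\le1.1\sigma_1$ and $\norm{\Delta R}_2\le1.1\zeta$.
By~\eqref{eq:model} and~\eqref{eq:svd},
\begin{equation}
\label{eq:update}
\norm{Y_{j+1}-Y_jW}_2\le\bigl(\mu u+n^2u(1+\mu u)\bigr)\norm{Y_j}_2\le3\zeta,
\end{equation}
which proves~\eqref{eq:ind1} for $j+1$.

Next we move the error of the SVD into the iterate. The matrix
$\Omega=\bigl[\begin{smallmatrix}Y_j\\F^{1/2}\end{smallmatrix}\bigr]\wh R^{-1}$
has orthonormal columns, so
\begin{equation*}
\Omega(\wh R+\Delta R)=\begin{bmatrix}Y_j+\Delta_1\\F^{1/2}+\Delta_2\end{bmatrix},
\qquad\norm{\Delta_1}_2,\ \norm{\Delta_2}_2\le1.1\zeta.
\end{equation*}
Hence $W$ diagonalizes $\wt Y\trans\wt Y+\wt F$ exactly, where
\begin{equation*}
\wt Y=Y_j+\Delta_1,\qquad
\wt F=(F^{1/2}+\Delta_2)\trans(F^{1/2}+\Delta_2)\succeq0.
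\end{equation*}
By~\eqref{eq:zeta}, the $i$th singular values of $\wt Y$ and $Y_{j+1}$ lie in
$[0.97\sigma_i,1.03\sigma_i]$, and $\norm{Y_jx}_2\le1.01\norm{\wt Yx}_2$.

Set $t=\max\{\tau_j,20\zeta/\sqrt\eps\}$. Using~\eqref{eq:ind2} and
$6\gamma=0.006\eps$, we find
\begin{equation*}
(x\trans\wt Fx)^{1/2}
\le\sqrt{6\gamma}\,\norm{D(Y_j)x}_2+1.1\zeta\norm{x}_2
\le\sqrt\eps\,\bigl(0.16\norm{\wt Yx}_2+0.31\,t\norm{x}_2\bigr).
\end{equation*}
Since $0.16^2+0.31^2<1/8$, the Cauchy--Schwarz inequality shows that $\wt Y$ and
$\wt F$ satisfy~\eqref{eq:F}. Moreover, \eqref{eq:range} gives
\begin{equation*}
\Phi^{\wt Y}_\eps(t)\le1.04\,\Phi_\eps(t)\le1.04\max\{\tau_{j+1},20\zeta\}.
\end{equation*}
By~\eqref{eq:update}, $\norm{Y_{j+1}-\wt YW}_2\le4.1\zeta$, and corresponding
column norms of these two matrices differ by at most the same amount.
Lemma~\ref{lem:rotation} now yields
\begin{align*}
\norm{D(Y_{j+1})x}_2
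&\le1.5\norm{Y_{j+1}x}_2+\bigl(2.5\cdot4.1\zeta+3.12(\tau_{j+1}+20\zeta)\bigr)\norm{x}_2\\
&\le1.5\norm{Y_{j+1}x}_2+73\zeta\norm{x}_2+3.2\tau_{j+1}\norm{x}_2.
\end{align*}
As $73\zeta\le0.365\sigma_n\le\sigma_{\min}(Y_{j+1})/2$, this
proves~\eqref{eq:ind2} for $j+1$.

For $j=k$, inequality~\eqref{eq:ind2} and $\sigma_{\min}(Y_k)\ge0.97\sigma_n$
give
\begin{equation*}
\sigma_{\min}\bigl(Y_kD(Y_k)^{-1}\bigr)\ge(2+4\tau_k/\sigma_n)^{-1}.
\end{equation*}
A matrix with $n$ unit columns has norm at most $\sqrt n$, so~\eqref{eq:upper}
follows.

The argument for~\eqref{eq:ind1}, started from $I_n$ instead of $X$, shows that
$\norm{\wh V-O_k}_2\le3k\mu u$. The identity
$X-Y_k\wh V\trans=(XO_k-Y_k)O_k\trans+Y_k(O_k-\wh V)\trans$ then
gives~\eqref{eq:backward}.
\end{proof}

\begin{remark}
With exact working arithmetic, the shift and the Cholesky factorization can be
omitted. Indeed, \eqref{eq:gram} and~\eqref{eq:ind2} show that
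$F=\wh G-Y_j\trans Y_j$ satisfies
$\pm F\preceq15\gamma(Y_j\trans Y_j+\tau_j^2I_n)$, so
Lemma~\ref{lem:rotation} propagates~\eqref{eq:ind2} directly.
Thus~\eqref{eq:upper} also holds for $k$ steps of mpEVDQR with $f\equiv1$ when
$u=0$.
\end{remark}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We split the random perturbation into independent layers, and show that the
answers in the first $j$ passes can be computed, with high probability, from the
first $j$ layers alone. The layer that is left over after $k$ passes then spoils
any preconditioner.

We first show that a Gaussian quadratic rarely falls close to a point where
rounding changes. Let $\mathcal B$ consist of zero and the midpoints between
consecutive floating-point numbers. The function $\fl_\ell$ is constant on every
interval that avoids $\mathcal B$. Moreover, for every $r>0$,
\begin{equation}
\label{eq:sep}
y,y'\in\mathcal B,\quad y\ne y',\quad\abs{y},\abs{y'}\ge r
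\quad\Longrightarrow\quad\abs{y-y'}\ge\ul r.
\end{equation}
We use the inequality of Carbery and Wright~\cite{cawr01} in the following form.
There is an absolute constant $C_1$ such that every nonzero polynomial $p$ of
degree at most two in a standard normal variable satisfies
$\Prob\bigl(\abs{p}\le t(\E p^2)^{1/2}\bigr)\le C_1\sqrt t$ for all $t>0$.

\begin{lemma}[Distance to the rounding boundaries]
\label{lem:boundary}
Let $q$ be a polynomial of degree at most two in $d$ independent standard normal
variables, with variance $v^2>0$. For $0<h\le1$,
\begin{equation*}
\Prob\bigl(\dist(q,\mathcal B)\le h\ul v/\sqrt d\,\bigr)\le C_2h^{1/3},
\end{equation*}
where $C_2$ is an absolute constant.
\end{lemma}

\begin{proof}
After an orthogonal change of variables, $q=c+\sum_l(a_lz_l^2+b_lz_l)$ and
$v^2=\sum_l(2a_l^2+b_l^2)$. Choose $l$ with $2a_l^2+b_l^2\ge v^2/d$, condition on
the other variables, and divide $q$ and $\mathcal B$ by
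$(2a_l^2+b_l^2)^{1/2}$. Property~\eqref{eq:sep} is invariant under this scaling.
It therefore suffices to bound the probability that a polynomial
$p(z)=az^2+bz+c$ of variance one lies in one of the intervals
\begin{equation*}
J_y=[y-h\ul,\,y+h\ul],\qquad y\in\mathcal B.
\end{equation*}
The Carbery--Wright inequality, applied to $p$ minus a constant, gives
\begin{equation}
\label{eq:cw}
\Prob(p\in J)\le C_1\abs{J}^{1/2}\qquad\text{for every interval }J.
\end{equation}
Put $r=2h^{2/3}\ge2h$. The intervals $J_y$ with $\abs{y}<r$ lie in a single
interval of length $3r$, and so contribute at most $C_1\sqrt6\,h^{1/3}$.

For the other intervals, let $\varphi$ be the standard normal density. The zeros
of the nonzero polynomials $p'(z)$ and $zp'(z)+p''(z)$ divide $\R$ into at most
four open intervals. On each of them, $p$ is strictly monotone. So is
$\varphi/\abs{p'}$, whose logarithmic derivative is $-(zp'+p'')/p'$. The law of
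$p$ is therefore a sum of at most four measures, each of which has a monotone
density on an interval and vanishes elsewhere.

Let $\pi$ be one of these measures and $I$ its interval. Suppose that its density
is nonincreasing; the other case is symmetric. For $\abs y\ge r$, the interval
$J_y$ is the right end of
\begin{equation*}
L_y=[y+h\ul-r\ul,\,y+h\ul].
\end{equation*}
These intervals have disjoint interiors by~\eqref{eq:sep}. If $L_y$ lies to the
left of $\inf I$, then $\pi(J_y)=0$. If it lies to the right, monotonicity gives
$\pi(J_y)\le(2h/r)\pi(L_y)=h^{1/3}\pi(L_y)$. At most one $L_y$ contains $\inf I$
in its interior, and for this one we use~\eqref{eq:cw}. Summing over $y$ and over
the measures bounds the remaining contribution by $h^{1/3}+4C_1\sqrt{2h}$.
\end{proof}

We now construct the layers. Let $X_0=U\Sigma V\trans$ be a thin SVD. Then
$X=UAV\trans$, where $A=\Sigma(I_n+\eta V\trans ZV)$, and $V\trans ZV$ has the
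same law as $Z$. Replacing each $B$ by $V\trans BV$ and $M$ by $V\trans M$, we
may assume that the input is
\begin{equation*}
A=\Sigma(I_n+\eta Z)\in\R^{n\times n}.
\end{equation*}
Write $\eps=\eps_-$ and $\tau_j=\tau_j(\eps_-)$, and define
\begin{equation}
\label{eq:rho}
\rho_{i,0}=\sigma_i,\qquad
\rho_{i,j+1}=\max\bigl\{\eps\rho_{i,j},\;\min\{\sigma_i,\eps\tau_j^2/\sigma_i\}\bigr\}.
\end{equation}
The number $\eta\rho_{i,j}$ will be the uncertainty in row $i$ after $j$ passes.
We have
\begin{equation}
\label{eq:rho-props}
\max_i\rho_{i,j}=\tau_j,\qquad
\rho_{i,j+1}\le\rho_{i,j}\le\sigma_i,\qquad
\rho_{i,j+1}\rho_{i,j}\le\eps\tau_j^2.
\end{equation}
The first relation follows by induction from~\eqref{eq:Phi}. The second is clear
for $j=0$. For $j\ge1$ it follows from $\tau_j\le\tau_{j-1}$, which shows that
both entries of the maximum in~\eqref{eq:rho} are at most $\rho_{i,j}$. For the
third, multiply the first entry by $\rho_{i,j}\le\tau_j$ and the second by
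$\rho_{i,j}\le\sigma_i$.

Let $d_{i,j}=(\rho_{i,j}^2-\rho_{i,j+1}^2)^{1/2}$ for $j<k$, and let
$d_{i,k}=\rho_{i,k}$. Take independent standard normal vectors $z_{i,l}\in\R^n$.
For $0\le j\le k+1$, let $A_j$ be the matrix whose $i$th row is the transpose of
\begin{equation*}
r_{i,j}=\sigma_ie_i+\eta\sum_{0\le l<j}d_{i,l}z_{i,l}.
\end{equation*}
Since $\sum_ld_{i,l}^2=\sigma_i^2$, we may take $A=A_{k+1}$. Let $\mathcal F_j$
be generated by the $z_{i,l}$ with $l<j$. For $j\le k$, conditionally on
$\mathcal F_j$, the rows of $A$ are independent normal vectors with means
$r_{i,j}$ and covariances $\eta^2\rho_{i,j}^2I_n$.

Define the events
\begin{equation*}
\mathcal E_j=\bigl\{\norm{\Sigma^{-1}A_j-I_n}_F\le1/2\bigr\}\in\mathcal F_j.
\end{equation*}
The sequence $\norm{\Sigma^{-1}A_j-I_n}_F^2$ is a nonnegative submartingale whose
last term has mean $\eta^2n^2$. Doob's maximal inequality gives
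\begin{equation}
\label{eq:doob}
\Prob(\mathcal E_0\cap\dots\cap\mathcal E_{k+1})\ge1-4\eta^2n^2\ge1-\delta/4.
\end{equation}

\begin{lemma}[A pass reveals one layer]
\label{lem:layer}
Let $0\le j<k$, let $(B,c)$ be $\mathcal F_j$-measurable, and put
$q(Y)=\trace(BY\trans Y)-c$. If $c_0$ is a sufficiently small absolute constant,
then on $\mathcal E_j$,
\begin{equation*}
\Prob\bigl(\fl_\ell(q(A))\ne\fl_\ell(q(A_{j+1}))\bigm|\mathcal F_j\bigr)
\le\frac{\delta}{2kN}.
\end{equation*}
\end{lemma}

\begin{proof}
We condition on $\mathcal F_j$ throughout, and we may assume that $B\ne0$.
Abbreviate $\tau=\tau_j$, $\rho_i=\rho_{i,j}$, and $r_i=r_{i,j}$, and use primes
for the index $j+1$. The quantity $q(A)$ is a quadratic polynomial in $n^2$
standard normal variables, with variance
\begin{equation}
\label{eq:variance}
v^2=\sum_i\bigl(4\eta^2\rho_i^2\norm{Br_i}_2^2+2\eta^4\rho_i^4\norm{B}_F^2\bigr)
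\ge2\eta^4\tau^4\norm{B}_F^2.
\end{equation}

Let $w_i\trans$ be the $i$th row of $A-A_{j+1}$. These rows are independent of
each other and of $A_{j+1}$, and they are normal with mean zero and covariance
$\eta^2(\rho_i')^2I_n$. The difference
\begin{equation*}
\Delta=q(A)-q(A_{j+1})=\sum_i\bigl(2w_i\trans Br_i'+w_i\trans Bw_i\bigr)
\end{equation*}
thus has second moment
\begin{equation}
\label{eq:second}
\E\Delta^2=\sum_i\Bigl(4\eta^2(\rho_i')^2\,\E\norm{Br_i'}_2^2
+2\eta^4(\rho_i')^4\norm{B}_F^2\Bigr)
+\eta^4(\trace B)^2\Bigl(\sum_i(\rho_i')^2\Bigr)^2.
\end{equation}
Here $\E\norm{Br_i'}_2^2\le\norm{Br_i}_2^2+\eta^2\rho_i^2\norm{B}_F^2$ and
$(\trace B)^2\le n\norm{B}_F^2$. By~\eqref{eq:rho} and~\eqref{eq:rho-props},
\begin{equation*}
(\rho_i')^2\le\eps^2\rho_i^2+\eps^2\tau^4/\sigma_i^2,\qquad
(\rho_i')^2\le\rho_i'\rho_i\le\eps\tau^2.
\end{equation*}
On $\mathcal E_j$ we also have
\begin{equation*}
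\sum_i\norm{Br_i}_2^2/\sigma_i^2=\norm{\Sigma^{-1}A_jB}_F^2\le\tfrac94\norm{B}_F^2.
\end{equation*}
Inserting these estimates into~\eqref{eq:second}, and then
using~\eqref{eq:variance}, $\eta\le1/(4n)$, and $n\ge2$, we obtain
\begin{equation}
\label{eq:Delta}
\begin{aligned}
\E\Delta^2
&\le\eps^2v^2+\eps^2\tau^4\norm{B}_F^2\bigl(9\eta^2+(6n+n^3)\eta^4\bigr)\\
&\le\eps^2v^2\Bigl(1+\frac{9}{2\eta^2}+3n+\frac{n^3}{2}\Bigr)
\le\frac{4n\eps^2v^2}{\eta^2}.
\end{aligned}
\end{equation}

Set
\begin{equation*}
\nu=\frac{2n^{3/2}\eps}{\eta\ul}=2c_0\Bigl(\frac{\delta}{kN}\Bigr)^{7/2}\le1,
\qquad h=\nu^{6/7}.
\end{equation*}
The two rounded values can differ only if
$\dist(q(A),\mathcal B)\le h\ul v/n$ or $\abs\Delta>h\ul v/n$. By
Lemma~\ref{lem:boundary} with $d=n^2$, and by Markov's inequality applied
to~\eqref{eq:Delta}, this has probability at most
\begin{equation*}
C_2h^{1/3}+\frac{\nu^2}{h^2}=(C_2+1)\nu^{2/7}
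=(C_2+1)(2c_0)^{2/7}\frac{\delta}{kN}.
\end{equation*}
It remains to choose $c_0\le1/2$ with $(C_2+1)(2c_0)^{2/7}\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By conditioning on the seed, we may assume that the algorithm is deterministic.
We may also assume that it is defined on all sequences of answers, extending it
arbitrarily if necessary.

Consider a simulated run in which the queries of pass $j+1$ are answered
using $A_{j+1}$ in place of $A$, for $0\le j<k$. By induction, the queries of
pass $j+1$ in this run are $\mathcal F_j$-measurable, and its output $M'$ is
$\mathcal F_k$-measurable. Apply Lemma~\ref{lem:layer} to each of the $kN$
queries and use~\eqref{eq:doob}. With probability at least $1-3\delta/4$, all
the events $\mathcal E_j$ occur and each simulated query has the same answer for
$A$ as in the simulation. In that case the true run coincides with the simulated
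one, pass by pass, and $M=M'$. The event $\mathcal E_{k+1}$ also gives
$\sigma_i/2\le\sigma_i(A)\le3\sigma_i/2$ for all $i$.

By~\eqref{eq:rho-props}, there is an index $i$ with $\rho_{i,k}=\tau_k$. For
each column $y$ of $M'$, the $i$th entry of $Ay$ is, conditionally on
$\mathcal F_k$, normal with standard deviation $\eta\tau_k\norm{y}_2$. A normal
variable lies within $b$ standard deviations of zero with probability at most
$b$. Hence, with probability at least $1-\delta/4$,
\begin{equation}
\label{eq:columns}
\norm{Ay}_2\ge\frac{\delta\eta\tau_k}{4n}\norm{y}_2
\qquad\text{for every column $y$ of $M'$.}
\end{equation}

All these events hold together with probability at least $1-\delta$. Since
\eqref{eq:columns} is invariant under column scaling, it then holds for the
columns of $MD$, for every nonsingular diagonal $D$. The longest such column has
norm at least $\norm{MD}_2/\sqrt n$, so
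\begin{equation*}
\norm{AMD}_2\ge\frac{\delta\eta\tau_k}{4n^{3/2}}\norm{MD}_2,
\qquad
\sigma_{\min}(AMD)\le\sigma_{\min}(A)\norm{MD}_2\le\tfrac32\sigma_n\norm{MD}_2.
\end{equation*}
The quotient of these bounds is~\eqref{eq:lower}.
\end{proof}

\section{Proofs of Corollary~\ref{cor:optimal} and Proposition~\ref{prop:worst}}
\label{app:rec}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
Let $b\ge1$, and consider a second set of data with $\eps'\le b\eps$ and
$\sigma_i/b\le\sigma_i'\le b\sigma_i$ for all $i$. The corresponding function
$\Phi'_{\eps'}$ is nondecreasing, and~\eqref{eq:Phi} shows that
$\Phi'_{\eps'}(ct)\le b^2c^2\Phi_\eps(t)$ for $c\ge1$. By induction,
\begin{equation}
\label{eq:compare}
\tau_k'(\eps')\le b^{\,3\cdot2^k-2}\,\tau_k(\eps).
\end{equation}
Work on the event of Theorem~\ref{thm:lower}, on which the singular values of
$X$ and $X_0$ agree within a factor of two. Theorem~\ref{thm:upper} for $X$
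and~\eqref{eq:compare} with $b=\eps_+/\ul\ge2$ give the first inequality of the
corollary. The second follows from~\eqref{eq:lower} with $D=D(XM)^{-1}$,
from~\eqref{eq:compare} with $b=\ul/\eps_-$, and from $\ks(XM)\ge1$. Neither
value of $b$ depends on $\ul$ or $X_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:worst}]
We use~\eqref{eq:log}, where $0=a_1\le\dots\le a_n=L$ and $\kappa=\eps^{-L}$, so
that $\tau_k/\sigma_n=\kappa\eps^{\omega_k}$. Let $l=\min\{k,p-2\}$.

For the upper bound, we may assume that $\omega_k<L$. Each increment
$\omega_{j+1}-\omega_j$ lies in $[1/2,1]$. If it is less than one, then an
exponent $a_i$ nearest to $\omega_j+1/2$ is at distance less than $1/2$ from it,
and therefore
\begin{equation*}
\omega_j<a_i\le\omega_j+\tfrac12+\bigl|\omega_j+\tfrac12-a_i\bigr|=\omega_{j+1}.
\end{equation*}
For $j<k$, the intervals $(\omega_j,\omega_{j+1}]$ are disjoint subsets of
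$(0,L)$, which contains at most $p-2$ distinct exponents. At most $l$ increments
are thus less than one, and $\omega_k\ge k-l/2$.

For attainment, we may assume that $k-l/2<L$, since otherwise~\eqref{eq:worst}
equals one. Then $l/2<L$, and we take the $l+2\le p$ distinct exponents
$0,\frac12,\dots,\frac l2,L$, repeating any of them to obtain $n$ values. For
this spectrum $\omega_l=l/2$, and hence $\omega_k\le k-l/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{cawr01}
A.~Carbery and J.~Wright.
Distributional and $L^q$ norm inequalities for polynomials over convex bodies in
$\R^n$.
\emph{Math. Res. Lett.}, 8:233--248, 2001.

\bibitem{cms26}
E.~Carson, Y.~Ma, and M.~Shao.
Mixed precision thin SVD algorithms based on the Gram matrix.
arXiv:2603.11953, 2026.

\bibitem{daka70}
C.~Davis and W.~M. Kahan.
The rotation of eigenvectors by a perturbation.~III.
\emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.

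\bibitem{deve92}
J.~Demmel and K.~Veseli\'c.
Jacobi's method is more accurate than QR.
\emph{SIAM J. Matrix Anal. Appl.}, 13:1204--1245, 1992.

\bibitem{fkny20}
T.~Fukaya, R.~Kannan, Y.~Nakatsukasa, Y.~Yamamoto, and Y.~Yanagisawa.
Shifted Cholesky QR for computing the QR factorization of ill-conditioned
matrices.
\emph{SIAM J. Sci. Comput.}, 42:A477--A503, 2020.

\bibitem{fny24}
T.~Fukaya, Y.~Nakatsukasa, and Y.~Yamamoto.
A Cholesky QR type algorithm for computing tall-skinny QR factorization with
column pivoting.
In \emph{Proc. IEEE IPDPS}, pages 63--75, 2024.

\bibitem{gci26}
J.~E. Garrison, C.~Chen, and I.~C.~F. Ipsen.
Numerically stable Cholesky-QR on GPU via mixed-precision randomized
preconditioning.
arXiv:2606.18411, 2026.

\bibitem{high02}
N.~J. Higham.
\emph{Accuracy and Stability of Numerical Algorithms}.
SIAM, Philadelphia, 2nd edition, 2002.

\bibitem{jeru13}
C.-P. Jeannerod and S.~M. Rump.
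Improved error bounds for inner products in floating-point arithmetic.
\emph{SIAM J. Matrix Anal. Appl.}, 34:338--344, 2013.

\bibitem{jia06}
Z.~Jia.
Using cross-product matrices to compute the SVD.
\emph{Numer. Algorithms}, 42:31--61, 2006.

\bibitem{kawo23}
P.~Kacham and D.~P. Woodruff.
Lower bounds on adaptive sensing for matrix recovery.
arXiv:2311.17281, 2023.

\bibitem{kms23}
D.~Kressner, Y.~Ma, and M.~Shao.
A mixed precision LOBPCG algorithm.
\emph{Numer. Algorithms}, 94:1653--1671, 2023.

\bibitem{lifa26}
Y.~Liu and M.~Fasi.
Three mixed-precision preconditioners for CholeskyQR.
arXiv:2611.32915, 2026.

\bibitem{spte04}
D.~A. Spielman and S.-H. Teng.
Smoothed analysis of algorithms: why the simplex algorithm usually takes
polynomial time.
\emph{J. ACM}, 51:385--463, 2004.

\bibitem{stwu02}
A.~Stathopoulos and K.~Wu.
A block orthogonalization procedure with constant synchronization requirements.
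\emph{SIAM J. Sci. Comput.}, 23:2165--2182, 2002.

\bibitem{stwh13}
E.~M. Stoudenmire and S.~R. White.
Real-space parallel density matrix renormalization group.
\emph{Phys. Rev. B}, 87:155137, 2013.

\bibitem{wgx26}
Z.~Wang, Z.~Guo, and H.~Xie.
Block SVQB--Cholesky QR algorithms for tall-skinny orthogonalization.
arXiv:2612.26289, 2026.

\bibitem{ynyf15}
Y.~Yamamoto, Y.~Nakatsukasa, Y.~Yanagisawa, and T.~Fukaya.
Roundoff error analysis of the CholeskyQR2 algorithm.
\emph{Electron. Trans. Numer. Anal.}, 44:306--326, 2015.

\end{thebibliography}

\end{document}
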